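# Makespan Scheduling with Rank Two Processing Times: An Approximation Scheme That Is Nearly Optimal under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study makespan minimization on unrelated machines when the matrix of processing times has rank two. Bhaskara, Krishnaswamy, Talwar and Wieder gave a quasi-polynomial approximation scheme for this case. Assuming the Exponential Time Hypothesis (ETH), we determine the best running time of an approximation scheme up to a factor of $\log^3(1/\varepsilon)$ in the exponent.

We give a deterministic $(1+\varepsilon)$-approximation for every rank two instance, in time $N^{O(\varepsilon^{-1}\log^3(1/\varepsilon))}$, where $N$ is the input length. We also show that no scheme runs in time $f(\varepsilon)N^{o(1/\varepsilon)}$ under ETH, and that none runs in time $f(\varepsilon)N^{O(1)}$ unless FPT = W[2]. Under either assumption, rank two is therefore harder than rank one.

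## 1 Introduction

An instance of makespan minimization has $n$ jobs and $m$ machines, and job $j$ takes time $p_{ij}\ge0$ on machine $i$. We must assign the jobs so that the largest machine load is as small as possible. For arbitrary processing times, Lenstra, Shmoys and Tardos [13] gave a 2-approximation. Azar, Panigrahi and Vardi [1] recently showed that no smaller constant is achievable under Almost-ETH.

When the matrix $(p_{ij})$ has rank one, the machines are *related*. Here Hochbaum and Shmoys [10] gave a PTAS. Jansen [11] gave an *efficient* PTAS (EPTAS), which means one with running time $f(\varepsilon)N^{O(1)}$.

Bhaskara et al. [2] began the study of the ranks in between. They proved APX-hardness for rank four. For rank two they gave a scheme with running time $n^{\mathrm{poly}(1/\varepsilon,\log n)}$, and asked for a polynomial one. We ask a finer question: how must the exponent of such a scheme depend on $\varepsilon$?

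**1.1 Motivation.** The following models, discussed in [2], lead to rank two.

*Multicore Scheduling.* Job $j$ has a sequential part $\sigma_j$ and a parallel part $\pi_j$. It takes time $\sigma_j+\pi_j/c_i$ on a machine with $c_i$ cores.

*Inclusive Processing Sets.* The machines are identical and ordered, and each job may run only on a suffix of the order. Rank two instances approximate this model arbitrarily well.

**1.2 Problem Definition.** In $\mathsf{LRS}(2)$, each job has a size vector and each machine has a speed vector in $\mathbb Q_{\ge0}^2$, written in binary. The processing time is their inner product. Every non-negative matrix of rank two has this form, since its rows are non-negative combinations of two extreme rows. We write $N$ for the input length, and $\log$ for $\log_2$.

**1.3 Related Work.** The hardness results of [2] have been strengthened several times. Chen, Ye and Zhang [6] proved hardness $3/2$ for rank four. Chen, Marx, Ye and Zhang [5] proved APX-hardness for rank three, and Maack, Pukrop and Rodriguez Rasmussen [15] raised this to $3/2$. For rank two, the best published scheme we know of is still that of [2].

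Inclusive processing sets admit a PTAS [16], as do their nested and tree-hierarchical generalizations [8, 17]. Schwarz [17] left open whether the tree-hierarchical case has an EPTAS.

**1.4 Our Results.** We prove two bounds.

* $\mathsf{LRS}(2)$ has a deterministic approximation scheme with running time $N^{O(\varepsilon^{-1}\log^3(1/\varepsilon))}$ (Theorem 3.1). This needs no assumption on the instance.
* Under ETH the exponent cannot be $o(1/\varepsilon)$, and there is no EPTAS unless FPT = W[2] (Theorem 2.1). This holds for multicore instances with exponentially large core counts. It also holds for inclusive processing sets, so under the same assumptions it answers Schwarz's question negatively.

The algorithm takes from [2] the picture of jobs and machines as points in the plane, along with the use of sweeps and exchange arguments. It also uses linear grouping [9], buddy allocation [12], the rounding theorem of [13], and the scan by size of [10]. In the reduction, exactly filled machines, pairs of jobs that encode a bit, and counting arguments that pin jobs to machines follow [2, 6, 14]. Counter machines are a known source of parameterized hardness [3].

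## 2 Hardness Results

THEOREM 2.1. *Let $f$ be any computable function. Unless* FPT = W[2], *$\mathsf{LRS}(2)$ has no approximation scheme with running time $f(\varepsilon)N^{O(1)}$. Under ETH, it has none with running time $f(\varepsilon)N^{o(1/\varepsilon)}$. Both statements also hold for multicore instances with core counts written in binary, and for inclusive processing sets.*

We reduce from deciding whether a graph on the vertices $1,\dots,\nu$ has a dominating set of size at most $k\le\nu$. This problem is W[2]-complete [7]. Under ETH it has no algorithm with running time $f(k)\nu^{o(k)}$ [4].

**2.1 A Problem on Counters.** A *counter instance* has $d$ counters, initially zero, and a sequence of phases. A phase has an *income* $r\in\mathbb N^d$ and two *bills* $a^0,a^1\in\mathbb N^d$, which are not both zero. All numbers are written in unary. In each phase the income is added, and then a bill of our choice is subtracted. The instance is *solvable* if the counters can be kept non-negative throughout.

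LEMMA 2.1. *In time $\nu^{O(1)}$ we can build a counter instance with $d=2k+4$ that is solvable if and only if the graph has a dominating set of size at most $k$.*

*Proof.* We identify counters with unit vectors. Two counters $\phi_0,\phi_1$ are reserved for an *optional exchange* $a\to b$, which consists of two phases.

1. The income is $\phi_0+\phi_1$, and the bills are $\phi_0$ and $\phi_1+a$.
2. The income is $b$, and the bills are $\phi_0$ and $\phi_1+b$.

One phase must pay $\phi_0$ and the other $\phi_1$. So either nothing changes, or we first pay $a$ and then gain $b$.

The other counters are $z$, $z'$, and $x_i,\bar x_i$ for $1\le i\le k$. Unconditional incomes below are added to the income of the next phase. For each $i$, give income $\nu\bar x_i$ and offer the exchange $\bar x_i\to x_i$ a total of $\nu$ times. This selects a value of $x_i$ in $\{0,\dots,\nu\}$.

Next, for each vertex $w$ in turn, give income $z$. For every $i$ and every $v$ in the closed neighborhood of $w$, offer the exchange
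$$v\,x_i+(\nu-v)\bar x_i+z\ \to\ v\,x_i+(\nu-v)\bar x_i+z'.$$
Then add a phase in which both bills are $z'$. The displayed exchange needs the selected value of $x_i$ to be $v$, and it preserves that value. Hence $z'$ can be paid exactly when a selected vertex dominates $w$. ∎

**2.2 The Scheduling Instance.** We first give each job a size and a *release*, which is the first machine that may run it. Put $U=4d+3$ and $T=16U-1=15U+4d+2$.

**Machines.** For each counter $\kappa\in\{1,\dots,d\}$, append as many *closing phases* as its total income. These have no income, $a^0=0$, and $a^1$ equal to the unit vector of $\kappa$.

Each phase, in order, gets a *block* of $2L$ consecutive machines, where $L=\|a^0\|_1+\|a^1\|_1$. Position $2L$ and the odd positions other than 1 are *direct*. The other $L$ positions are *inverted*. For each $\kappa$, we give label $\kappa$ to $a^1_\kappa$ direct machines and to $a^0_\kappa$ inverted machines. The remaining $L$ machines get label 0.

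**Control Jobs.** Each block has the following jobs, released at the stated position.

| Kind | Position | Sizes |
|---|---|---|
| marker | each position, with label $\kappa$ | $8U+4(d-\kappa)$ |
| long link | $1$ and $2L$ | $4U+1$ |
| long link | $2,4,\dots,2L-2$ | $4U$ and $4U+2$ |
| short link | $1,3,\dots,2L-1$ | $2U$ and $2U+1$ |

**Data Jobs.** A data job with label $\kappa$ and color $\beta\in\{0,1\}$ has size $U+4\kappa+\beta$. For each original phase and each counter $\kappa$, we create the following jobs with label $\kappa$:

* $r_\kappa$ jobs of color 1, released at the first machine of the phase's block;
* $a^0_\kappa+a^1_\kappa$ jobs of color 0, released at machine 1.

For each of these jobs we add one with label 0 and the opposite color, released at machine 1.

There are $m$ jobs of each of the four kinds. Each label occurs equally often on machines and on data jobs, and half the data jobs have color 1. It follows that the total size is $mT$. Call a schedule *valid* if it respects the releases and has makespan at most $T$.

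LEMMA 2.2. *In a valid schedule, each machine has exactly one data job, and their labels agree. Each block has a bit $\gamma$ such that its direct machines get color $\gamma$ and its inverted machines get color $1-\gamma$. Conversely, for either $\gamma$, the control jobs of the block complete such data jobs to load $T$ on every machine.*

*Proof.* Since $T<16U$, no machine has two markers, so each has exactly one. The same argument then gives exactly one long link, one short link and one data job, in this order. By induction along the machines, a single control job sits at its release. Likewise, a pair of links occupies its release and the next machine.

All loads equal $T$. Consider a machine with label $\kappa$, links of sizes $2U+e$ and $4U+e'$, and a data job with label $\kappa'$ and color $\beta$. Then
$$4(\kappa'-\kappa)+\beta+e+e'=2.$$
As $0\le\beta+e+e'\le4$, we get $\kappa'=\kappa$.

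At positions 1 and $2L$ we have $e'=1$, so $\beta=1-e$. Elsewhere $e'\in\{0,2\}$, so $\beta=e=1-e'/2$. The pairs of links now force $e$ to alternate along the block. Take $\gamma$ to be its value at position 1. Both alternations satisfy all the equations, which proves the converse. ∎

**Soundness.** In a valid schedule, a block with bit $\gamma$ uses exactly $a^\gamma_\kappa$ jobs with label $\kappa\ge1$ and color 1. The first $i$ blocks can use only the jobs released in them. So the bits of the original phases solve the counter instance.

**Completeness.** Use a solution as the bits of the original blocks. For $\kappa\ge1$, enough jobs of color 1 are released in time, and those of color 0 cannot run out. One job with label $\kappa$ is left for each closing block of $\kappa$, and we let its color be the bit of that block. In every block, the machines with label 0 need the opposite colors of the other machines. So the jobs with label 0 fit exactly.

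**Processing Times.** Let machine $i$ have $c_i=(8T+8)^i$ cores. A job with size $\sigma$ and release $i$ has sequential part $\sigma$ and parallel part $c_i/8$. The parallel part costs at most $1/8$ from the release onward, and at least $T+1$ before it. Thus the optimum is at most $T+1/2$ if a valid schedule exists, and at least $T+1$ otherwise.

A scheme run with $1/\varepsilon=2T+2=256k+608$ separates the two cases, both here and in the instance with releases. The instances have length $\nu^{O(1)}$. This proves Theorem 2.1. ∎

## 3 Algorithmic Results

THEOREM 3.1. *For $0<\varepsilon\le1/2$, a $(1+\varepsilon)$-approximation for $\mathsf{LRS}(2)$ can be computed deterministically in time $N^{O(\varepsilon^{-1}\log^3(1/\varepsilon))}$.*

Let $K\ge2^{12}$ be a power of two, and let $\lambda=2^{1/K}$. We have $\lambda\le1+1/K$ and $\sum_{k\ge0}\lambda^{-k/2}\le4K$. We may assume $K\le N$, since otherwise there are at most $N^K$ schedules to try.

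The optimum lies between $\max_j\min_ip_{ij}$ and $n$ times that value. We can therefore guess it within a factor $\lambda$ and scale it to be at most 1. We will then find a schedule of makespan $1+O(\log K/K)$ in time $N^{O(K\log^2K)}$. Taking $K=\Theta(\varepsilon^{-1}\log(1/\varepsilon))$ gives the theorem. All numbers we compare lie in $\mathbb Q(\sqrt\lambda)$, where exact comparison takes polynomial time.

**Notation.** As in [2], we invert the speed vectors. Job $u=(x,y)$ then takes time $p(u,v)=x/X+y/Y$ on machine $v=(X,Y)$. Zero entries are removed in Section 3.2. Any three points satisfy
$$p(u,v)\le p(u,z)\,p(z,v).\tag{1}$$

Points are compared coordinatewise. A *grid point* $z=(x,y)$ has coordinates that are powers of $\lambda$, and its *slope* is the integer $\mathrm{sl}(z)=\log_\lambda(y/x)$. Grid points with the same $x$, the same $y$, or the same slope form a *column*, a *row*, or a *ray*, respectively. We write $\lfloor a\rfloor_2$ and $\lceil a\rceil_2$ for $\max\{1,a\}$ rounded down and up to a power of two.

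For a machine $v$, let $c(v,z)=\min\{X/x,\,Y/y\}$. Summing over machines, define
$$D(z)=\sum_{v\ge z}\sqrt{c(v,z)}.$$
Let $D^\downarrow(z)$ be the part of this sum with $\mathrm{sl}(v)\ge\mathrm{sl}(z)$, where $c(v,z)=X/x$. Let $D^\leftarrow(z)$ be the part with $\mathrm{sl}(v)\le\mathrm{sl}(z)$, where $c(v,z)=Y/y$.

OBSERVATION 1. *At most $D(z)$ machines dominate $z$, and $\max\{D^\downarrow,D^\leftarrow\}\le D\le D^\downarrow+D^\leftarrow$. The function $D$ is non-increasing, and $D(Rz)\le D(z)/\sqrt R$ for $R\ge1$. The value $D^\downarrow(z)$ does not decrease when $z$ moves down its column or its ray. The same holds for $D^\leftarrow$ with rows and rays.*

We use the parameters
$$A=K^7,\quad B=2K^2,\quad A'=4AB,\quad \Gamma=BK^{16},\quad \omega=K\log K,\quad \tau=1+16/K.$$

**Algorithm Idea.** We sweep over the rays. Machines lend capacity across the current ray in $O(K\log N)$ size classes, and exact counts would cost $\log N$ bits per class. However, the count at $z$ is at most about $D(z)$, while much faster machines can absorb an error of about $D(A'z)$. The ratios of these two numbers telescope along a ray, so approximate counts have a short description.

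Two difficulties remain. Rounding errors must not accumulate during the sweep, so we group jobs and machines to make rounding rare. Also, near the current ray both coordinates of a job matter, which would put $K^2$ in the exponent. An exchange argument reduces this to one number per size class.

We use the following rounding theorem.

LEMMA 3.1. (Lenstra, Shmoys, Tardos [13]) *Suppose that jobs are assigned fractionally, using only pairs with $p_{ij}\le\delta$. Then some integral assignment exceeds the fractional load of each machine by at most $\delta$.*

**3.1 Spare Capacity.** Let $\alpha\ge1$ be a power of two. A grid point $z$ with $D(\alpha z)>0$ has *level* $\lfloor D(\alpha z)\rfloor_2$.

* A *vertical $\alpha$-strand* consists of the points of one column and one level with $D^\downarrow(\alpha z)\ge D^\leftarrow(\alpha z)$.
* A *horizontal $\alpha$-strand* consists of the points of one row and one level with $D^\downarrow(\alpha z)<D^\leftarrow(\alpha z)$.

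The strands are disjoint, and each is totally ordered.

LEMMA 3.2. *Let $Q$ be an integer. Consider a finite multiset of points on $\alpha$-strands, with at most $Qg$ points on each strand of level $g$. In polynomial time we can assign each point $z$ to a machine $v\ge\alpha z$, so that the values $p(z,v)$ on any machine sum to at most $128QK/\alpha$.*

*Proof.* Consider the vertical strands of the column with first coordinate $x$. List the machines with $X\ge\alpha x$ by decreasing slope, repeating each $\lceil\sqrt{X/(\alpha x)}\,\rceil$ times. Hand out the points in order of increasing level, $4Q$ to each entry of the list.

Fewer than $2Qg$ points have level at most $g$. So a point $z$ of level $g$ goes to one of the first $\lceil g/2\rceil$ entries. Since $D^\downarrow(\alpha z)\ge g/2$, its machine $v$ has slope at least $\mathrm{sl}(z)$. Hence $v\ge\alpha z$ and $p(z,v)\le2x/X$. Over all columns, $v$ receives at most
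$$\sum_{x\le X/\alpha}4Q\cdot2\sqrt{\frac X{\alpha x}}\cdot\frac{2x}X\le\frac{64QK}\alpha .$$
Horizontal strands are symmetric. ∎

**3.2 Canonical Instances.** Let $n_u$ be the number of jobs at the point $u$, which we call their *type*. The symbol $n$ still denotes the original number of jobs. An instance is *canonical* if it has the following properties, with $D$ computed from its own machines.

1. All jobs and machines are grid points, and all processing times are at least $1/(Kn)$.
2. A point $v$ that holds machines holds at least $D(Av)/2$ of them.
3. Each $n_u$ is a multiple of $\lfloor D(Au)\rfloor_2$, and $n_u\le1+2D(u/2)$.

LEMMA 3.3. *In polynomial time we can compute a canonical instance whose schedules convert to schedules of the original instance with an additive loss of $1/K$. If the original optimum is at most 1, the new optimum is at most $1+6/K$.*

*Proof.* **Step 1. Discretizing.** Replace zero entries of the input by small positive numbers, raising each processing time by at most $1/(Kn)$. Set aside every job that takes less than $1/(Kn)$ on some machine; it will run there. Round jobs up and machines down to grid points. The optimum is now at most $(1+1/K)^3$.

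The remaining steps only weaken or delete machines, and only enlarge, merge or add jobs. So they preserve Property 1, and schedules convert back without loss.

**Step 2. Grouping machines.** On each $A$-strand of level $g$, rank the machines in decreasing order and cut them into groups of $g$. Delete an incomplete last group, and lower every other group to its last member. Since $D$ can only decrease, Property 2 holds.

To bound the optimum, apply Lemma 3.2 with $Q=1$ to the old machines of rank at most $g$ on each strand. In order of increasing first coordinate, empty each of them onto the old machine assigned to it. By (1) and induction, the makespan grows by a factor of at most $(1-128K/A)^{-1}\le1+1/K$. Then move the jobs of each old machine of rank $r>g$ to the new machine of rank $r-g$. That machine exists and dominates the old one.

From now on, $D$ refers to the new machines.

**Step 3. Merging jobs.** While some $n_u>1+D(u/2)$, replace two jobs of type $u$ by one of type $2u$. In a schedule of makespan at most 2, at most $D(u/2)$ machines run jobs of type $u$. Two such jobs therefore share a machine, and the optimum is unchanged.

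**Step 4. Grouping jobs.** On each $A$-strand of level $g$, rank the jobs in decreasing order and cut them into groups of $g$. Replace every group, including an incomplete one, by $g$ copies of its first member. Each $n_u$ grows by at most $g\le D(u/2)$, so Property 3 holds.

Each new group other than the first can take the places of the preceding old group. Lemma 3.2 places the first groups at a cost of at most $1/K$. The optimum is thus at most $(1+1/K)^4+1/K\le1+6/K$. ∎

From now on the instance is canonical. Property 1 gives $c(v,u)\le2Kn$ for all jobs $u$ and machines $v$, so there are $N^{O(1)}$ jobs.

For $R\ge1$, define the power of two
$$\eta_R(z)=\max\left\{1,\ \frac{\lfloor D(ARz)\rfloor_2^{\,3}}{\lceil D(z/R)\rceil_2^{\,2}}\right\}.$$
Since $D$ is non-increasing,
$$\eta_{RR'}(z)\text{ divides }\eta_R(z')\quad\text{whenever } z/R'\le z'\le R'z.\tag{2}$$
By Property 3, $\eta_2(u)$ divides $n_u$. The next lemma will let us handle jobs in packets of $\eta_2(u)$.

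LEMMA 3.4. *Suppose the optimum is at most $1+6/K$. For every type $u$ with $n_u>0$ and $\eta_2(u)>1$, add $K^2\eta_2(u)$ extra jobs. Then the optimum is at most $1+9/K$.*

*Proof.* Fix an optimal schedule. Such a type $u$ lies on an $A$-strand of some level $g\le n_u$, and $\eta_2(u)\le g^3/D(u/2)^2$. Call $u$ *light* if at least half its jobs take time at most $1/K$ in the schedule, and *heavy* otherwise.

Observation 1 gives $g\le D(u/2)/\sqrt A$, so $u$ has at most $n_u/K^5$ extra jobs. For a light type, spread them fractionally and evenly over the places of its jobs that take time at most $1/K$. This adds at most $4/K^5$ to any load. By Lemma 3.1, all light types together cost at most $2/K$.

Now let $u$ be the $k$-th largest heavy type on a strand of level $g$. At least $kg/2$ jobs dominate $u$ and take time more than $1/K$. They occupy at least $kg/(4K)$ machines, all of which dominate $u/2$. Hence $\eta_2(u)\le16K^2g/k^2$. So the heavy types of the strand have at most $32K^4g$ extra jobs. Lemma 3.2 places them at a cost of at most $2^{12}K^5/A\le1/K$. ∎

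## 4 The Sweep for LRS(2)

**4.1 Slots and Plans.** A *slot* is a grid point, viewed as a share of a machine. A *pattern* for machine $v$ is a multiset of slots $\lambda^{-k}v$ whose factors $\lambda^{-k}$ are each at least $1/B$ and sum to at most 1. A slot $z=(x,y)$ can be

* *halved* into two copies of $z/2$, or *shrunk* to $z/\lambda$;
* *sent down* to $(x,y/\lambda)$, or *sent left* to $(x/\lambda,y)$.

The last two operations move it to a neighboring ray.

For a job $u=(x,y)$, let $s_t(u)$ be the smallest slot of slope $t$ on which $u$ takes time at most $\tau$. Its coordinates are $(x+y\lambda^{-t})/\tau$ and $(x\lambda^t+y)/\tau$, rounded up to powers of $\lambda$. Since $\lambda^\omega=K$, we get the following.

OBSERVATION 2. *We have $\tau/\lambda<p(u,s_t(u))\le\tau$ and $s_t(\lambda u)=\lambda s_t(u)$. The points $s_t(u)$ and $s_{t'}(u)$ differ by a factor of at most $\lambda^{|t-t'|}$ in each coordinate. If $|t-\mathrm{sl}(u)|\le\omega$, then $u/2\le s_t(u)\le4Ku$.*

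The *stations* are the integers in the shortest interval that contains everything within $\omega$ of the slope of a job or machine. There are $N^{O(1)}$ stations. A grid point $z$ is *live* if its slope is a station and
$$1/(8K)\le\max_vc(v,z)\le4Kn.$$
A ray has $O(K\log N)$ live points, and they are consecutive.

A *plan* consists of three functions $Z^\downarrow,Z^\leftarrow,M$ from the live points to $\mathbb N$, extended by zero. The first two say how many slots are sent down and left from each point. The third assigns jobs to stations, as follows.

**Splitting the jobs.** Let $\ell$ be the least integer with $2^{\ell-1}\ge2\omega$, and put $w_j=2^{\ell-j}$. Each job $u$ starts with the *range* $[\mathrm{sl}(u)-\omega,\ \mathrm{sl}(u)+\omega]$. In round $j=1,\dots,\ell$, do the following for each multiple $t$ of $w_j$.

1. Take the jobs whose range contains both $t$ and $t+1$, and divide them into *classes* according to $z=s_t(u)$.
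2. Sort each class by increasing slope. By Observation 2, a class has at most one type of each slope.
3. Restrict the ranges of its first $M(z)$ jobs (all of them, if there are fewer) to stations at most $t$. Restrict the other ranges to stations above $t$.

After round $j$, each range is the initial range intersected with an interval $(t,t+w_j]$, where $w_j$ divides $t$. So a job belongs to at most one class per round, and it ends with a single station. The jobs of a station depend only on the values of $M$ on at most $2\ell$ rays, namely the endpoints of these intervals around it.

**4.2 Precision and Free Slots.** We give the definitions for the direction $\downarrow$. Those for $\leftarrow$ are obtained by exchanging the coordinates.

Let $z^+=(x,\lambda y)$ be the point above $z$, and let $h(z)=\lfloor D^\downarrow(A'z)\rfloor_2$. Call $z$ *minor* if $D^\downarrow(A'z)\le D^\leftarrow(A'z)$, and *major* otherwise. The *precision* at $z$ is
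$$q(z)=\begin{cases}h(z)&\text{if $z$ is minor,}\\ \max\{1,\ h(z)^3/\lceil D(z/B)\rceil_2^2\}&\text{if $z$ is major.}\end{cases}$$
Thus $q(z)$ divides $h(z)$. At a major point it also divides $\eta_B(z)$.

A point with $h(z)>1$ is a *reset* if it is minor or if $h(z)\ne h(z^+)$. Each live point $z$ gets $f(z)$ *free slots*:

* $f(z)=3h(z)$ if $z$ is a reset;
* $f(z)=q(z)-1$ if $z$ is not a reset and some machine $v$ on its ray has $z\le v\le Bz$;
* $f(z)=0$ otherwise.

LEMMA 4.1. *(a) In any column, the points with a given value of $h$ that are not resets have at most $2h$ free slots for $\downarrow$ in total.*

*(b) The free slots of both directions can be assigned to machines in polynomial time, so that the values $p(z,v)$ on any machine sum to at most $1/K$.*

*Proof.* (a) Let $z_1>z_2>\cdots$ be those points that have free slots, and let $v_1,v_2,\dots$ be the corresponding machine points. The latter lie on distinct rays. By Property 2, the number of machines at $v_k$ is at least
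$$D(ABz_k)/2\ge D(A'z_k)\ge h.$$
All of $v_1,\dots,v_k$ dominate $z_k$, so $D(z_k/B)\ge kh$. Hence $f(z_k)\le h/k^2$, and the sum is at most $2h$.

(b) Every free slot lies on an $A'$-strand. Consider a vertical strand of level $g$; the horizontal case is analogous. At its major points, $h\in\{g/2,g\}$. For each of these values, the column has at most one point with $h(z)\ne h(z^+)$. Together with (a), this gives at most $8g$ free slots for $\downarrow$ at major points.

Every other free slot on the strand belongs to a direction in which its point $z$ is minor. There are at most $6D^\leftarrow(A'z)$ of these at $z$. Let $z_0$ be the lowest live point of the strand. Along the column, the contributions $\sqrt{Y/(A'y)}$ of one machine to $D^\leftarrow(A'z)$ are terms of a geometric series with ratio $\lambda^{-1/2}$. For $z\ge z_0$, the largest is at most that machine's contribution to $D(A'z_0)$. Therefore
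$$\sum_{z\ge z_0}D^\leftarrow(A'z)\le4K\,D(A'z_0)\le8Kg.$$
Apply Lemma 3.2 with $Q=56K$. ∎

A plan is *admissible* if, at every live point $z$:

* $Z^\downarrow(z)$ is a multiple of $q(z)$ and is at most $K^3(1+D^\downarrow(z))$, and likewise for $\leftarrow$;
* $M(z)$ is a multiple of $\eta_\Gamma(z)$ and is at most $K^3(1+D(z/B))$.

LEMMA 4.2. *On one ray, each function of an admissible plan has $N^{O(K\log K)}$ possible restrictions.*

*Proof.* Put $R=A\Gamma$. For $F\in\{D,D^\downarrow,D^\leftarrow\}$, let
$$\rho_F(z)=\frac{1+F(z/R)}{1+F(Rz)}\ge1 .$$
Both $\lfloor a\rfloor_2$ and $\lceil a\rceil_2$ are $\Theta(1+a)$. So at a minor point, $Z^\downarrow(z)$ has $O(K^3\rho_{D^\downarrow}(z))$ admissible values. At a major point it has $O(K^3\rho_D(z)^3)$, and this bound also holds for $M(z)$ everywhere.

In the product of $\rho_F$ over the live points of a ray, all but at most $2K\log R$ numerators cancel. Each remaining one is at most $1+m\sqrt{4KnR}=N^{O(1)}$. The factors $O(K^3)$ contribute $K^{O(K\log N)}=N^{O(K\log K)}$. ∎

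**4.3 The Dynamic Program.** The *pool* of station $t$ consists of the free slots on its ray, the slots sent to it, and one pattern for each machine of slope $t$. The station *requires* the slots it sends on, and a slot $\lambda^{-\ell}s_t(u)$ for each of its jobs $u$. A plan is *feasible* if, at every station, some choice of patterns gives a pool that yields the required slots by halving and shrinking. Unused slots are discarded.

LEMMA 4.3. *If an admissible feasible plan exists, we can find a schedule of makespan at most $\tau\lambda^\ell(1+1/K)$ in time $N^{O(K\log^2K)}$.*

*Proof.* **Testing a station.** Scan its ray downward. The state records the number of available slots at the current point and at the next $K\log B$ points. Each number is capped at the total number of required slots, which is $N^{O(1)}$.

At each point, add the free and incoming slots. Add the machines there one at a time, trying all $K^{O(K\log K)}$ patterns. Set aside the required slots, and try every way of dividing the rest between halving and shrinking. This takes time $N^{O(K\log K)}$.

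**The sweep.** The test at station $t$ depends on $Z^\downarrow$ on rays $t,t+1$, on $Z^\leftarrow$ on rays $t-1,t$, and on $M$ on at most $2\ell=O(\log K)$ rays. Take these restrictions as the state at $t$. By Lemma 4.2 there are $N^{O(K\log^2K)}$ states. Each restriction is used by an interval of stations. So it suffices to find a sequence of states that pass their tests, in which consecutive states agree. This is a path search in a layered graph.

**The schedule.** Every operation makes a slot strictly smaller, so each slot descends from a pattern slot or a free slot. A job takes time at most $\tau\lambda^\ell$ on its own slot. By induction over the operations, the jobs descending from any slot take total time at most $\tau\lambda^\ell$ on it.

Run the jobs of a pattern slot on its machine. Run the jobs of a free slot on the machine given by Lemma 4.1(b). The definition of a pattern and (1) give the stated makespan. ∎

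**4.4 Existence of a Plan.**

LEMMA 4.4. *If the canonical instance has optimum at most $1+6/K$, then an admissible feasible plan exists.*

*Proof.* **Step 1. Choosing stations.** Start from the schedule of Lemma 3.4. Give a job $u$ on machine $v$ the station $t$ in its initial range that is closest to $\mathrm{sl}(v)$. Its *mode* is *local*, $\downarrow$ or $\leftarrow$, according to whether $\mathrm{sl}(v)$ equals, exceeds or is less than $t$. The slot $s_t(u)$ is live, by Observation 2, Property 1 and $v\ge u/2$.

A type has $2\omega+3\le K^2$ possible pairs of station and mode. Discard jobs until each pair has a multiple of $\eta_2(u)$ jobs of type $u$. At least $n_u$ jobs remain. Discard whole packets of $\eta_2(u)$ until exactly $n_u$ remain.

**Step 2. Cutting machines into slots.** Let $u,v,t$ be as above, and let $v'$ be the result of sending $v$ down or left to ray $t$. In mode $\downarrow$ we have $p(u,v')=(x/X)(1+\lambda^{-\omega})$, and mode $\leftarrow$ is symmetric. So in all modes $p(u,v')\le(1+1/K)\,p(u,v)$.

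Write $s_t(u)=\lambda^{-k}v'$, and call $\lambda^{-k}$ the *share* of $u$. It is less than $\lambda\,p(u,v')/\tau$. Hence the shares on a machine sum to at most
$$(1+1/K)^2(1+9/K)/\tau\le1-3/K.$$

A job with $k<2\omega$ gets its own pattern slot. The other jobs of $v$ are handled separately for each mode and each residue of $k$ modulo $K$. They use pattern slots $\lambda^{-k_0}v$, called *containers*, where $k_0\in[2\omega,2\omega+K)$ has that residue. All slots travel in the direction of their mode until they are used or leave the live points.

Serve the jobs in the order in which their stations are reached. For each job, take the smallest leftover piece that is large enough, or open a new container if there is none. Halve it down to the job's share, keeping the other halves as leftovers. There is never more than one leftover piece of any size. So the waste is less than $1/K^2$ for each of the $3K$ pairs of mode and residue, and the slots of $v$ form a pattern.

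Now consider mode $\downarrow$. At a live point $z$, let $S(z)$, $H(z)$, $J(z)$ and $Z(z)$ count the slots that are supplied by patterns, halved, used by jobs, and sent down. Then
$$Z(z)=Z(z^+)+S(z)+2H(2z)-H(z)-J(z).\tag{3}$$
If $z^+$ or $2z$ is not live, no slot of this mode reaches it, and $h=1$ there. We set all counts at such a point to zero.

A machine contributes at most $B$ pattern slots and one leftover piece to $Z(z)$. Thus $0\le Z(z)\le(B+1)D^\downarrow(z)$.

**Step 3. Rounding the counts.** We treat $\downarrow$; the other direction is symmetric. First we postpone halvings so that they occur in batches. Going down each column, define $H'(z)$ and a backlog $b(z)$, initially zero, by
$$b(z^+)+H(z)=H'(z)+b(z),\qquad h(z/2)\mid H'(z),\qquad 0\le b(z)<h(z/2).$$
Both $H'(z)$ and $H'(2z)$ are non-negative multiples of $h(z)$. Put $W(z)=Z(z)+b(z)-2b(2z)$. Then $W(z)\ge-2(h(z)-1)$, and (3) becomes
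$$W(z)=W(z^+)+S(z)+2H'(2z)-H'(z)-J(z).\tag{4}$$

We set $Z^\downarrow=W+E$. The excess $E\ge0$ is chosen going down each column, so that $q(z)$ divides $Z^\downarrow(z)$ and
$$E(z)\le E(z^+)+f(z).\tag{5}$$

* If $h(z)=1$, put $E(z)=0$.
* If $z$ is a reset, choose $E(z)\in[2h(z),3h(z))$ so that $h(z)$ divides $Z^\downarrow(z)$.
* Otherwise, let $E(z)-E(z^+)$ be the amount that rounds $S(z)$ up to a multiple of $q(z)$. It is less than $q(z)$, and it is zero unless $S(z)>0$. So (5) holds.

We check divisibility in the last case. Here $z$ is major and $h(z)=h(z^+)$, so $q(z)$ divides $q(z^+)$ and hence $Z^\downarrow(z^+)$. It also divides $H'(z)$ and $H'(2z)$. Finally, $q(z)$ divides $\eta_B(z)$, which divides $J(z)$ by Step 1, Observation 2 and (2). By (4), $q(z)$ divides $Z^\downarrow(z)$.

When $h(z)>1$, Lemma 4.1(a) gives $2h(z)\le E(z)\le5h(z)$. So in all cases
$$0\le Z^\downarrow(z)\le Z(z)+h(z/2)+5h(z)\le K^3(1+D^\downarrow(z)).$$
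Thus $Z^\downarrow$ is admissible. By (4) and (5),
$$Z^\downarrow(z^+)+S(z)+f(z)+2H'(2z)\ \ge\ H'(z)+J(z)+Z^\downarrow(z).$$
Hence each station can still produce its outgoing slots and all the slots that jobs used there in Step 2.

**Step 4. Uncrossing the jobs.** We keep these slots fixed and permute the jobs among them, defining $M$ round by round. Let $R_1=B$ and $R_{j+1}=R_j\lambda^{2w_j}$. Since $\sum_j2w_j<16\omega$, every $R_j$ is at most $\Gamma$. Before round $j$ we maintain two invariants.

(i) Each job sits at a station in its current range, and takes time at most $\tau\lambda^{j-1}$ on its slot.

(ii) The number of jobs of type $u$ at station $t'$ is a multiple of $\eta_{R_j}(s_{t'}(u))$.

For $j=1$, both follow from Step 1, Observation 2 and (2).

Consider a class of round $j$, belonging to the point $z$ on ray $t$. Whether a job is in this class depends only on its type and its station. As in Step 1, $z$ is live. Let $M(z)$ be the number of members at stations at most $t$.

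All members sit within $w_j$ stations of $t$. By (ii), Observation 2 and (2), they divide into packets of $\mu=\eta_{R_j\lambda^{w_j}}(z)$ jobs with a common type and station. So $\eta_\Gamma(z)$ divides $M(z)$. The class has at most $2\omega$ types, each with $u/2\ge z/B$. Property 3 then gives $M(z)\le K^3(1+D(z/B))$, so $M(z)$ is admissible.

Sort the packets by increasing slope. Pair those among the first $M(z)/\mu$ that sit above $t$ with the later ones that sit at or below $t$. Exchange the slots of paired packets. The counts remain multiples of $\mu$, so (ii) holds for $j+1$ by (2).

For (i), suppose that $u=(x,y)$ moves to a station at most $t$, while $u'=(x',y')$ moves above $t$. Then $\mathrm{sl}(u)\le\mathrm{sl}(u')$. The job of lower slope receives the lower station, so both stay in their ranges. On a slot $s$ of slope $t'$ we have
$$\frac{p(u,s)}{p(u',s)}=\frac{x+y\lambda^{-t'}}{x'+y'\lambda^{-t'}}.$$
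This ratio is non-decreasing in $t'$. At $t'=t$ it lies between $1/\lambda$ and $\lambda$, because $s_t(u)=s_t(u')$. So the time on each of the two slots grows by a factor of at most $\lambda$. A slot takes part in at most one exchange per round, which proves (i).

After round $\ell$, the jobs sit at the stations prescribed by $M$. Each job takes time at most $\tau\lambda^\ell$ on its slot, so that slot can be shrunk to $\lambda^{-\ell}s_t(u)$. The plan is therefore admissible and feasible. ∎

By Lemmas 3.3, 4.3 and 4.4, we obtain a schedule of makespan at most
$$\tau\lambda^\ell(1+1/K)+1/K=1+O(\log K/K)$$
in time $N^{O(K\log^2K)}$. This proves Theorem 3.1. ∎

## 5 Open Problems

A factor of $\log^3(1/\varepsilon)$ separates our two exponents. Two of the logarithms come from the $\ell$ rounds of uncrossing, and it would be interesting to remove them. Our hard rank two instances use exponentially large numbers, so they do not settle whether an EPTAS exists when all entries are polynomially bounded integers.
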